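# A Short Proof of the OKRidge Error Formula and the Range of Its Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse ridge regression fits a linear model with few nonzero coefficients, and OKRidge is a fast solver for it. Li, Wang and Liu [1] use the Convex Gaussian Min-max Theorem (CGMT) to derive the limiting normalized squared error of a convex objective that they associate with OKRidge. We first give a three-line proof of their theorem as printed: it holds vacuously, because no instance of their model satisfies its hypothesis. The normalized error in fact diverges for every nonzero signal. We then prove the error formula in a non-vacuous form, for every convex regularizer that satisfies the hypothesis, with a weight proportional to the noise level. This form is essentially due to Thrampoulidis, Panahi and Hassibi, and our contribution is a simpler proof. It replaces the CGMT and the analysis of a saddle point by a change of variables in the plane and one test vector.

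## 1 Introduction

Sparse ridge regression is a standard tool for feature selection and for identifying dynamical systems [2]. We study it in the linear model

$$y=X\beta^*+\sigma\xi,\qquad \|\beta^*\|_0\le k, \tag{1}$$

where $\beta^*\in\mathbb R^d$ is deterministic, $\sigma>0$, and $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. The dimensions grow with $n/d\to\delta$, and $\|\cdot\|$ is the Euclidean norm. OKRidge [2] is a branch-and-bound algorithm for

$$\min_\beta\ \|y-X\beta\|^2+\lambda\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k. \tag{2}$$

Li, Wang and Liu [1] model its output by a convex estimator

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|^2+\lambda f(\beta), \tag{3}$$

with the regularizer $f=\gamma$, where

$$\gamma(\beta):=\mathrm{SumTop}_k(\beta\odot\beta)=\max_{|T|=k}\|\beta_T\|^2 .$$

Their main theorem concerns the Normalized Squared Error, $\mathrm{NSE}:=\|\hat\beta-\beta^*\|^2/\sigma^2$. For $\delta\in(0,1)$ and fixed $\lambda>0$, it asserts that

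$$\lim_{\sigma\to0}\mathrm{NSE}\ \xrightarrow{P}\ \frac{\bar D}{1-\bar D}\qquad(d\to\infty), \tag{4}$$

provided that a normalized Gaussian squared distance $\bar D$ lies in $(0,1)$. We prove this theorem both as printed and in a repaired form.

**The printed statement.** The function $\gamma$ is differentiable at $\beta^*$, which forces $\bar D\ge1/\delta>1$. The theorem is therefore true, but only vacuously. The reliability claim drawn from it is false: for $\beta^*\neq0$ and fixed $\lambda$, the NSE tends to infinity as $\sigma\to0$. When $\delta<1$, no choice of $\lambda$ makes the relative error small.

**The repaired statement.** When $\lambda$ is proportional to $\sigma$, formula (4) holds for every convex $f$ that satisfies the hypotheses (Theorem 5.5). This covers $\gamma$ when $\delta>1$. It also covers, with $\delta<1$, the perspective relaxation from which [1] derives $\gamma$.

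The repaired formula was conjectured in [4] and proved in [5], whose argument [1] follows. That argument introduces a dual variable and invokes the CGMT [3], which rests on Gordon's comparison theorem [6] and the minimax theorem. It then exchanges minimum and maximum twice more, proves convergence of a random scalar saddle point, and solves the limiting saddle problem. Our proof needs none of these steps. Its main ingredient is that each point outside a planar compact convex set lies on exactly two supporting lines.

### 1.1 Outline

Section 2 discusses earlier work, and Section 3 states the theorem of [1] and the textbook facts we use. Section 4 settles the printed statement. Section 5 proves the repaired one, and Section 6 applies it to sparse ridge regression. Section 7 concludes. The appendices contain the limitations and three short supporting proofs.

## 2 Related work

### 2.1 Lower Bound Methods

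OKRidge prunes its search tree with bounds obtained from the perspective relaxation of (2) [2, 7]. That relaxation is regularization by the squared $k$-support norm [8, 9]; see [10] for a recent account. The function $\gamma$ is the square of the *dual* of this norm. The two regularizers agree on $k$-sparse vectors, but their subdifferentials there can differ, and the subdifferential determines the error.

### 2.2 Normalized Squared Error

Exact error formulas for the LASSO were first obtained by approximate message passing [11, 12]. Stojnic [13] introduced the approach through Gordon's theorem, which [4, 5] extended to general convex regularizers. A recent link between the two approaches is [14].

We keep the strategy of [13, 4] of locating the minimizer by comparing optimal costs on two sets. The linearization of $f$, the calibration of $\lambda$, the scalar lower bound and the test vector in Section 5.3 all come from [4].

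### 2.3 Gaussian Comparison and Integral Geometry

Our Lemma 5.2 is a version of Gordon's escape inequality [6] and of its converse for convex sets [15, 3]. For convex cones, integral geometry gives another route to such results, through the kinematic and Steiner formulas [16, 17]. The chi-squared mixture in our proof is modeled on the chi-bar-squared law of that theory. Integrating over the exterior of a convex figure by means of its tangents goes back to Crofton [18]. We do not know an earlier source for the row-by-row planar argument given here, which treats convex and nonconvex sets together.

## 3 Preliminary

### 3.1 Basic Concept

For each $d$, let $f:\mathbb R^d\to\mathbb R$ be convex and let $h\sim\mathcal N(0,I_d)$. For $\tau>0$ put

$$D(\tau):=\mathbb E\,\mathrm{dist}^2\big(h,\tau\partial f(\beta^*)\big),\qquad C(\tau):=-\tfrac\tau2D'(\tau).$$

Write $\bar D(\tau)$ and $\bar C(\tau)$ for the limits of $D(\tau)/n$ and $C(\tau)/n$. When both are finite and $\bar D(\tau)\in(0,1)$, define

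$$\mathrm{map}(\tau):=\frac{1-\bar C(\tau)-\bar D(\tau)}{\sqrt{1-\bar D(\tau)}},\qquad \Delta(\tau):=\frac{\bar D(\tau)}{1-\bar D(\tau)} .$$

The first-order remainder of $f$ is

$$R(u):=f(\beta^*+u)-f(\beta^*)-\max_{s\in\partial f(\beta^*)}s^\top u .$$

By convexity, $R(\sigma w)/\sigma$ decreases to $0$ as $\sigma\downarrow0$ [19, Theorems 23.1 and 23.4]. Dini's theorem then gives $R(u)=o(\|u\|)$ for each fixed $d$.

### 3.2 The Theorem of Li, Wang and Liu

**Theorem 3.1** ([1, Theorem 5.2]). *In model (1), let $\delta\in(0,1)$, $f=\gamma$ and $\lambda>0$. Assume $D(\tau)/n\to\bar D(\tau)\in(0,1)$, and let $\lambda_{map}>0$ be a root of $\mathrm{map}$. Then $\lim_{\sigma\to0}\mathrm{NSE}\xrightarrow{P}\Delta(\lambda_{map})$ as $d\to\infty$.*

The restriction $\delta\in(0,1)$ is a standing assumption of [1], and we have corrected the misprint "$d\to0$". Section 3.3 of [1] instead defines $\lambda_{map}$ by $\mathrm{map}(\tau)=\lambda/2$. Section 4 below applies to either definition.

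### 3.3 Standard Tools

Besides elementary convexity and probability, we use three facts.

* **Area formula** [20, Section 3.3]. If $\Psi:\mathbb R^2\to\mathbb R^2$ is locally Lipschitz, $U$ is a Borel set and $\varphi\ge0$ is Borel, then
$$\int_U\varphi(\Psi)\,|\det\nabla\Psi|=\int_{\mathbb R^2}\varphi(x)\,\#\big(U\cap\Psi^{-1}(x)\big)\,dx.$$
* **Laplace transforms.** A finite measure on $[0,\infty)$ is determined by its Laplace transform.
* **Gaussian Poincaré inequality** [21, Theorem 1.6.4]. If $\varphi$ is locally Lipschitz, then $\mathrm{Var}\,\varphi(h)\le\mathbb E\|\nabla\varphi(h)\|^2$.

## 4 Tight Bounds for the OKRidge Regularizer

Let $S$ be a set of $k$ indices containing the support of $\beta^*$. For every $\beta$,

$$\|\beta_S\|^2\le\gamma(\beta)\le\|\beta\|^2, \tag{5}$$

with equality throughout at $\beta^*$. These two bounds settle the printed statement.

*Proof of Theorem 3.1.* Both outer functions in (5) have gradient $2\beta^*$ at $\beta^*$, so $\partial\gamma(\beta^*)=\{2\beta^*\}$. Hence, for every $\tau>0$,

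$$D(\tau)=\mathbb E\|h-2\tau\beta^*\|^2=d+4\tau^2\|\beta^*\|^2. \tag{6}$$

Thus $\liminf D(\tau)/n\ge1/\delta>1$, and the hypothesis is never satisfied. ∎

Dropping the hypothesis does not help, because the estimator does not recover $\beta^*$.

**Proposition 4.1.** *Let $f=\gamma$ and $\beta^*\ne0$, and let $\hat\beta$ be any minimizer in (3).*

*(i) For fixed $X$, $\xi$ and $\lambda>0$, we have $\liminf_{\sigma\to0}\|\hat\beta-\beta^*\|>0$. In particular, $\mathrm{NSE}\to\infty$.*

*(ii) Let $\Pi$ be the orthogonal projection onto $\ker X$. For all $\sigma,\lambda>0$,*

$$\|\hat\beta-\beta^*\|\ge\tfrac12\|\Pi\beta^*\| .$$

*If $\delta<1$, then $\|\Pi\beta^*\|^2/\|\beta^*\|^2\xrightarrow{P}1-\delta$.*

The proof is in Appendix B. By (i), the weight must vanish with $\sigma$ if the noise limit is taken first. By (ii), the regularizer must also change if $\delta<1$. From now on $f$ is an arbitrary convex function and $\delta\in(0,\infty)$.

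## 5 The Error Analysis

### 5.1 From a Gaussian Matrix to a Gaussian Vector

Let $e_\theta=(\cos\theta,\sin\theta)$. A compact convex set $L\subset\mathbb R^2$ containing $0$ has support and radial functions

$$H(\theta)=\max_{x\in L}x^\top e_\theta,\qquad \rho(\theta)=\max\{t\ge0:te_\theta\in L\}.$$

The function $H$ is Lipschitz, and $0\le\rho\le H$.

**Lemma 5.1.** *Let $L$ be random with a rotation-invariant law. Suppose that $H'(0)$ exists almost surely and that, given $H(0)$, it is standard normal if $H(0)>0$ and zero otherwise. Let $\zeta\sim\mathcal N(0,1)$ be independent of $L$. Then $\rho(0)^2+\zeta^2$ and $H(0)^2$ have the same law on the event $\{H(0)>0\}$.*

*Proof.* The map $\Psi(\theta,t)=H(\theta)e_\theta+te_{\theta+\pi/2}$ on $[0,2\pi)\times\mathbb R$ traces the supporting lines of $L$. Its Jacobian has absolute value $|t-H'(\theta)|$.

Interior points of $L$ have no preimage, and $\partial L$ has zero area. A point $x\notin L$ has exactly two preimages. Indeed, $L-x$ spans a sector of opening less than $\pi$, possibly a ray, and $H(\theta)=x^\top e_\theta$ exactly when $e_\theta$ is one of the two outer normals to its edges.

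For $c>0$, apply the area formula to $e^{-c\|x\|^2/2}$ and integrate over $\mathbb R^2\setminus L$ in polar coordinates:

$$\frac2c\int_0^{2\pi}e^{-c\rho(\theta)^2/2}\,d\theta=\int_0^{2\pi}e^{-cH(\theta)^2/2}\int_{\mathbb R}e^{-ct^2/2}\,|t-H'(\theta)|\,dt\,d\theta .$$

Take expectations. By rotation invariance, we may set $\theta=0$ in both integrands. For $Z\sim\mathcal N(0,b)$ with $b\in\{0,1\}$,

$$\mathbb E\int_{\mathbb R}e^{-ct^2/2}|t-Z|\,dt=\sqrt{2\pi/c}\ \,\mathbb E\big|\mathcal N(0,b+1/c)\big|=\frac2c\sqrt{1+bc}.$$

The event $\{H(0)=0\}$, on which $\rho(0)=0$, therefore contributes equally to both sides. What remains is

$$(1+c)^{-1/2}\,\mathbb E\big[e^{-c\rho(0)^2/2};\,H(0)>0\big]=\mathbb E\big[e^{-cH(0)^2/2};\,H(0)>0\big].$$

Since $(1+c)^{-1/2}=\mathbb Ee^{-c\zeta^2/2}$, the two laws have the same Laplace transform. ∎

We apply this lemma once for each row of a Gaussian matrix. Let $\nu^2$ be the median of $\chi^2_n$, with $\nu>0$. By the law of large numbers, $\nu/\sqrt n\to1$.

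**Lemma 5.2.** *Let $A\in\mathbb R^{n\times p}$ and $g\in\mathbb R^p$ have independent $\mathcal N(0,1)$ entries, and let $\mathcal T\subset(\mathbb R^p\setminus\{0\})\times[0,\infty)$ be compact. Define the events*

$$E=\{\exists(v,s)\in\mathcal T:\ \|Av\|\le s\},\qquad \tilde E=\{\exists(v,s)\in\mathcal T:\ \nu\|v\|-g^\top v<s\}.$$

*Then $\mathbb P(E)\le4\,\mathbb P(\tilde E)$. If $\mathcal T$ is convex, then also $\mathbb P(E^c)\le2\,\mathbb P(\tilde E^c)$.*

*Proof.* We may assume that $\mathcal T$ is nonempty. The set

$$\mathcal K=\{t(v,s):(v,s)\in\mathcal T,\ 0\le t\le1/\|v\|\}$$

is the part of the cone over $\mathcal T$ where $\|v\|\le1$. It is compact, and convex if $\mathcal T$ is. Let $A_j$ consist of the first $j$ rows of $A$, and put

$$W_j=W_j(g):=\max\{g^\top v+\eta:\ (v,s)\in\mathcal K,\ \eta\in\mathbb R,\ \|(A_jv,\eta)\|\le s\}.$$

Then $W_0\ge\dots\ge W_n\ge0$ and $\tilde E=\{W_0>\nu\}$. With further independent standard normals $\zeta_0,\dots,\zeta_{n-1}$, put

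$$Y_j:=W_j^2+\sum_{i<j}\zeta_i^2\,\mathbf 1\{W_i>0\}.$$

We claim that, for $0\le j<n$,

$$\mathbb P(Y_{j+1}>\nu^2)\le\mathbb P(Y_j>\nu^2),\quad\text{with equality if $\mathcal T$ is convex.} \tag{7}$$

Condition on $A_j$ and $\zeta_0,\dots,\zeta_{j-1}$, and let $a^\top$ be row $j+1$ of $A$. Let $L$ be the convex hull of

$$L_0=\{(g^\top v,\,a^\top v)+x:\ (v,s)\in\mathcal K,\ x\in\mathbb R^2,\ \|(A_jv,x)\|\le s\}.$$

Rotating $L$ amounts to rotating the pair $(g,a)$, so its law is rotation invariant. Its support function is $H(\theta)=W_j(g\cos\theta+a\sin\theta)$.

The convex function $W_j$ is almost surely differentiable at $g$, and its gradient is the maximizing $v$. By homogeneity, $\|v\|=1$ if $W_j>0$. If $W_j=0$, then $v=0$ is a maximizer and the gradient vanishes. Hence $H'(0)=a^\top\nabla W_j(g)$ satisfies the hypothesis of Lemma 5.1.

A point of $L_0$ lies on the first axis exactly when $x_2=-a^\top v$, and the constraint then reads $\|(A_{j+1}v,x_1)\|\le s$. So the rightmost such point is $(W_{j+1},0)$. Thus $W_{j+1}\le\rho(0)$, with equality if $\mathcal T$ is convex, because then $L=L_0$.

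On $\{W_j=0\}$ we have $Y_{j+1}=Y_j$. On $\{W_j>0\}$, the variables $Y_{j+1}$ and $Y_j$ equal $W_{j+1}^2+\zeta_j^2$ and $H(0)^2$ respectively, plus the same constant $\sum_{i<j}\zeta_i^2$. Lemma 5.1 now gives (7).

Iterating (7) yields $\mathbb P(Y_n>\nu^2)\le\mathbb P(\tilde E)$, with equality in the convex case. On $E$, a witness $(v,s)$ depending only on $A$ gives $W_n\ge g^\top v/\|v\|$. So $W_n>0$ with conditional probability at least $1/2$, and then $Y_n=\sum_{i<n}\zeta_i^2$. Hence $\mathbb P(Y_n>\nu^2)\ge\mathbb P(E)/4$.

On $E^c$ we have $W_n=0$ and $Y_n\le\sum_{i<n}\zeta_i^2$. Hence $\mathbb P(Y_n\le\nu^2)\ge\mathbb P(E^c)/2$. ∎

### 5.2 Simplification of the Objective

Fix $\tau>0$, and write $\lambda=2\sigma\sqrt n\,\tau\kappa$ and $\beta=\beta^*+\sigma w$. Up to an additive constant and a positive factor, the objective in (3) is

$$J_\sigma(w):=\frac{\|Xw-\xi\|^2}{2n\kappa}+F_\sigma(w),\qquad F_\sigma(w):=\frac{\tau}{\sqrt n}\cdot\frac{f(\beta^*+\sigma w)-f(\beta^*)}{\sigma}.$$

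At a minimizer $\hat w$ we have $\mathrm{NSE}=\|\hat w\|^2$. We extend the notation to $\sigma=0$ by $F_0(w):=\frac\tau{\sqrt n}\max_{s\in\partial f(\beta^*)}s^\top w$. For fixed $\kappa$, the function $J_\sigma$ is convex in $w$ and nondecreasing in $\sigma\ge0$.

Take $A=[X,-\xi]$ and $g=(h,g_0)$ in Lemma 5.2, and define

$$r(w):=\frac{\nu\sqrt{1+\|w\|^2}-h^\top w-g_0}{\sqrt n},\qquad \tilde J_\sigma(w):=\frac{r(w)_+^2}{2\kappa}+F_\sigma(w).$$

For compact $\mathcal W\subset\mathbb R^d$ and $c\in\mathbb R$, use the set

$$\mathcal T=\{((w,1),s):\ w\in\mathcal W,\ s\ge0,\ s^2/(2n\kappa)+F_\sigma(w)\le c\}.$$

It is compact, and convex if $\mathcal W$ is. Here $E=\{\min_{\mathcal W}J_\sigma\le c\}$ and $\{\min_{\mathcal W}\tilde J_\sigma<c\}\subset\tilde E\subset\{\min_{\mathcal W}\tilde J_\sigma\le c\}$. Therefore

$$\mathbb P\big(\min_{\mathcal W}J_\sigma\le c\big)\le4\,\mathbb P\big(\min_{\mathcal W}\tilde J_\sigma\le c\big), \tag{8}$$

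$$\mathbb P\big(\min_{\mathcal W}J_\sigma>c\big)\le2\,\mathbb P\big(\min_{\mathcal W}\tilde J_\sigma\ge c\big)\quad\text{if $\mathcal W$ is convex.} \tag{9}$$

To bound $\tilde J_\sigma$ we need only two statistics of $h$. Let $\pi$ be the projection of $h$ onto $\tau\partial f(\beta^*)$, and let $q=h-\pi$.

**Lemma 5.3.** *If the limits $\bar D(\tau)$ and $\bar C(\tau)$ exist and are finite, then $\|q\|^2/n\xrightarrow{P}\bar D(\tau)$ and $\pi^\top q/n\xrightarrow{P}\bar C(\tau)$.*

This is standard (see [4]); Appendix C gives a proof.

### 5.3 Error Analysis

**Definition 5.4.** A sequence $\sigma_d>0$ is *admissible* if $\sup_{\|u\|\le M\sigma_d}R(u)=o(\sigma_d\sqrt n)$ for every fixed $M$.

Admissible sequences always exist. Since $R(u)=o(\|u\|)$, we can choose $\sigma_d$ so that $R(u)\le\|u\|$ whenever $\|u\|\le d\sigma_d$.

**Theorem 5.5.** *Let $f$ be convex and $n/d\to\delta\in(0,\infty)$. Fix $\tau>0$ with $\bar D(\tau)\in(0,1)$ and $\mathrm{map}(\tau)\ge0$. Let*

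$$\lambda=2\sigma\sqrt n\,\tau\kappa_d,\qquad \kappa_d>0,\qquad\kappa_d\to\mathrm{map}(\tau), \tag{10}$$

*and let $\sigma_d$ be admissible. For each $\varepsilon>0$, with probability tending to one, the following holds for all $\sigma\in(0,\sigma_d]$: problem (3) has a minimizer, and every minimizer satisfies $|\mathrm{NSE}-\Delta(\tau)|<\varepsilon$.*

*In particular, $\liminf_{\sigma\to0}\mathrm{NSE}$ and $\limsup_{\sigma\to0}\mathrm{NSE}$ both converge in probability to $\Delta(\tau)$.*

*Proof.* We drop the argument $\tau$ and write $m=\mathrm{map}(\tau)$ and $\kappa=\kappa_d$. Limits of random quantities are in probability.

Apply the Cauchy–Schwarz inequality to $(1,\alpha)$ and the unit vector $(\sqrt{1-\bar D},\sqrt{\bar D})$. It gives

$$\ell(\alpha):=\sqrt{1+\alpha^2}-\alpha\sqrt{\bar D}-\frac m2\ \ge\ c_*:=\sqrt{1-\bar D}-\frac m2,$$

with equality only at $\alpha_*=\sqrt\Delta$. Fix $\varepsilon\in(0,\alpha_*)$ and put

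$$I=[0,\alpha_*-\varepsilon]\cup\{\alpha_*+\varepsilon\},\qquad\mathcal W=\{w:\|w\|\in I\},\qquad\mathcal B=\{w:\|w\|\le\alpha_*+\varepsilon\}.$$

Choose $c$ with $c_*<c<\min_I\ell$.

*Lower bound on $\mathcal W$.* We have $r_+^2/(2\kappa)\ge r-\kappa/2$ and $F_0(w)\ge\pi^\top w/\sqrt n$. Hence

$$\tilde J_0(w)\ge\frac{\nu\sqrt{1+\|w\|^2}-\|q\|\,\|w\|-g_0}{\sqrt n}-\frac\kappa2 .$$

By Lemma 5.3, the right side differs from $\ell(\|w\|)$ by a quantity tending to zero uniformly on $\mathcal W$. By (8), $\min_{\mathcal W}J_0>c$ with probability tending to one.

*Upper bound on $\mathcal B$.* Take the test vector $w_t=tq/\sqrt n$ with $t>0$. The projection $\pi$ maximizes $s^\top q$ over $s\in\tau\partial f(\beta^*)$, so $F_0(w_t)=t\pi^\top q/n$. Lemma 5.3 and admissibility give

$$\|w_t\|\to t\sqrt{\bar D},\qquad F_{\sigma_d}(w_t)\to t\bar C,\qquad r(w_t)\to\sqrt{1+t^2\bar D}-t(\bar C+\bar D).$$

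At $t_*=(1-\bar D)^{-1/2}$, these limits are $\alpha_*$, $c_*-m/2$ and $m$.

* If $m>0$, take $t=t_*$. Then $\tilde J_{\sigma_d}(w_t)\to c_*<c$.
* If $m=0$, then $\bar C+\bar D=1$, so the limit of $r(w_t)$ is negative for every $t>t_*$. For such $t$, $r(w_t)_+=0$ with probability tending to one, and $\tilde J_{\sigma_d}(w_t)\to t\bar C$. Take $t$ close enough to $t_*$ that $t\bar C<c$ and $t\sqrt{\bar D}<\alpha_*+\varepsilon$.

In both cases, $w_t\in\mathcal B$ and $\tilde J_{\sigma_d}(w_t)<c$ with probability tending to one. By (9), $\min_{\mathcal B}J_{\sigma_d}\le c$ with probability tending to one.

*Location of the minimizers.* Suppose both bounds hold, and let $\sigma\in(0,\sigma_d]$. Since $J_0\le J_\sigma\le J_{\sigma_d}$, the closed convex set $\{J_\sigma\le c\}$ meets $\mathcal B$ and avoids $\mathcal W$. As $\mathcal W$ contains the boundary of $\mathcal B$, this set is a nonempty compact subset of the shell $\{w:|\,\|w\|-\alpha_*|<\varepsilon\}$. So minimizers exist, and all of them lie in the shell. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

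**Remark 5.6.** Take $\tau=\lambda_{map}$ and $\lambda=\sigma\lambda_0$ with $\lambda_0>0$ fixed. Then $\kappa_d\to0=\mathrm{map}(\tau)$. So, once the weight is multiplied by $\sigma$, the conclusion of Theorem 3.1 holds for every convex regularizer satisfying its hypotheses, with the same root and the same order of limits. The calibration (10) is also what equation (45) of [1] yields if its last term is kept. Discarding that term sends $d\to\infty$ before $\sigma\to0$.

## 6 Examples

### 6.1 The SumTop Regularizer with $\delta>1$

Let $f=\gamma$, $\delta>1$ and $\|\beta^*\|^2/n\to B<\infty$. By (6), $\bar D=1/\delta+4\tau^2B$ and $\bar C+\bar D=1/\delta$. Thus $\tau\,\mathrm{map}(\tau)$ increases from $0$ to $\infty$ on the interval where $\bar D<1$. By (5), $R(u)\le\|u\|^2$, so constant sequences are admissible.

For $\lambda=2\sigma\sqrt n\,\mu$ with $\mu>0$, solve $\tau\,\mathrm{map}(\tau)=\mu$. Theorem 5.5 gives

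$$\mathrm{NSE}\xrightarrow{P}\Delta(\tau)=\frac1{\delta-1}+\frac{4\mu^2B}{(1-1/\delta)^3},$$

uniformly over bounded $\sigma$. The first term is the least squares variance, and the second is the squared shrinkage bias.

### 6.2 The Perspective Relaxation with $\delta<1$

The perspective relaxation, equation (20) of [1], is problem (3) with the convex regularizer

$$\Omega(\beta):=\min\Big\{\sum_j\beta_j^2/z_j:\ z\in[0,1]^d,\ \sum_jz_j\le k\Big\}.$$

Here $z_j=0$ is allowed only when $\beta_j=0$, and that term is then zero. In [1], $\Omega$ is replaced by its lower bound $\gamma$. The two can be far apart: for $k=1$ they are $\|\beta\|_1^2$ and $\|\beta\|_\infty^2$.

**Lemma 6.1.** *Suppose that $\beta^*$ has support $S$ of size $k$, with nonzero entries $\pm1$. Then for all $u$,*

$$0\le\Omega(\beta^*+u)-k-2\beta^{*\top}u-2\|u_{S^c}\|_1\le\big(1+\sqrt{d/k}\big)^2\|u\|^2 .$$

The proof is in Appendix D. For such signals it follows that $\partial\Omega(\beta^*)=\{2\beta^*+s:\ s_S=0,\ \|s\|_\infty\le2\}$. If $k/d\to\varrho>0$, constant sequences are admissible. Computing coordinate by coordinate, with $\zeta\sim\mathcal N(0,1)$,

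$$\delta\bar D=\varrho(1+4\tau^2)+(1-\varrho)\,\mathbb E(|\zeta|-2\tau)_+^2,\qquad \delta(\bar C+\bar D)=\varrho+(1-\varrho)\,\mathbb P(|\zeta|>2\tau).$$

Take $\delta=0.5$ and $\varrho=0.1$, the ratios in the main experiments of [1]. The root of $\mathrm{map}$ solves $\mathbb P(|\zeta|>2\tau)=4/9$. This gives $\lambda_{map}\approx0.382$ and $\bar D(\lambda_{map})\approx0.765$, so the hypotheses hold. For any fixed $\lambda,\sigma>0$ we have $\kappa_d\to0$, and Theorem 5.5 gives

$$\mathrm{NSE}\xrightarrow{P}\Delta(\lambda_{map})\approx3.25\qquad(d\to\infty).$$

In this example the formula of [1] thus holds even for a fixed weight, provided that $\Omega$ is kept and $d\to\infty$ is taken first. The limit does not depend on $\lambda$.

## 7 Conclusion

The main theorem of [1] holds vacuously, because the SumTop regularizer is differentiable at sparse vectors. Its error formula is valid for every convex regularizer that meets the hypotheses, once the weight is calibrated by (10). The proof consists of a planar integral applied once per row, the Cauchy–Schwarz inequality for the lower bound, and one test vector for the upper bound.

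# Appendix

## A Limitation

Lemma 5.2 covers losses that depend on the Euclidean norm of the residual under a Gaussian design. It does not replace the CGMT for general losses.

Like [1], we analyze the convex estimator (3). The algorithm of [2] solves (2), so Proposition 4.1(ii) says nothing about its output. We ran no simulations; the numbers in Section 6.2 are evaluations of the displayed formulas.

## B Proof of Proposition 4.1

(i) Suppose that $\hat\beta\to\beta^*$ along a sequence $\sigma\to0$. Compare the objective at $\hat\beta$ and at $(1-t)\beta^*$, and pass to the limit:

$$\lambda\|\beta^*\|^2\le t^2\|X\beta^*\|^2+\lambda(1-t)^2\|\beta^*\|^2 .$$

This fails for small $t>0$.

(ii) The vector $\hat\beta-\Pi\hat\beta$ has the same residual as $\hat\beta$. Optimality and (5) give

$$\|\hat\beta_S\|^2\le\gamma(\hat\beta)\le\gamma(\hat\beta-\Pi\hat\beta)\le\|\hat\beta\|^2-\|\Pi\hat\beta\|^2 .$$

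Hence $\|\Pi\hat\beta\|\le\|\hat\beta_{S^c}\|\le\|\hat\beta-\beta^*\|$, and the triangle inequality gives $\|\Pi\beta^*\|\le2\|\hat\beta-\beta^*\|$.

For $n<d$, the kernel of $X$ is a uniformly random subspace of dimension $d-n$. So $\|\Pi\beta^*\|^2/\|\beta^*\|^2$ has the law of $\sum_{j\le d-n}h_j^2/\|h\|^2$, which tends to $1-\delta$ in probability. ∎

## C Proof of Lemma 5.3

By definition, $\mathbb E\|q\|^2=D(\tau)$. Since $\partial f(\beta^*)$ is convex, $t\mapsto\mathrm{dist}(h,t\partial f(\beta^*))$ is convex on $(0,\infty)$, and hence so is $D$. Also

$$D(t)\le\mathbb E\|h-(t/\tau)\pi\|^2,$$

with equality at $t=\tau$. A convex function touched from above by a quadratic is differentiable at the point of contact, with the same derivative. Thus $D'(\tau)=-\frac2\tau\mathbb E\,\pi^\top q$, that is, $\mathbb E\,\pi^\top q=C(\tau)$.

The map $h\mapsto q$ is 1-Lipschitz. So the gradients of $\|q\|^2$ and $h^\top q$ have norms at most $2\|q\|$ and $\|q\|+\|h\|$. By the Poincaré inequality, both variances are $O(D(\tau)+d)=O(n)$. Since $\pi^\top q=h^\top q-\|q\|^2$, Chebyshev's inequality gives both limits. ∎

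## D Proof of Lemma 6.1

Let $\beta=\beta^*+u$ and $a=\|u_{S^c}\|_1$. From $\beta_j^2/z_j\ge2|\beta_j|-z_j$ we obtain

$$\Omega(\beta)\ge2\|\beta\|_1-k\ge k+2\beta^{*\top}u+2a .$$

For the upper bound, if $a=0$, take $z$ to be the indicator of $S$. Otherwise fix $\theta\in(0,1)$, and take $z_j=1-\theta$ on $S$ and $z_j=\min\{1,k\theta|u_j|/a\}$ off $S$. This choice is feasible, so

$$\Omega(\beta)\le\inf_{0<\theta<1}\Big(\frac{\|\beta_S\|^2}{1-\theta}+\frac{a^2}{k\theta}\Big)+\|u_{S^c}\|^2=\|\beta\|^2+\frac{2a\|\beta_S\|}{\sqrt k}+\frac{a^2}k .$$

Now use $\|\beta\|^2=k+2\beta^{*\top}u+\|u\|^2$, $\ \|\beta_S\|\le\sqrt k+\|u\|$ and $a\le\sqrt d\,\|u\|$. ∎
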